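# When is an edge law of free fermions of Painlevé type? Resonances, truncated potentials and the KPZ equation

Claude

*Autonomous unpublished manuscript*

## Abstract

At zero temperature, the laws of the rightmost free fermion at a soft edge and at a hard edge are given by Painlevé transcendents. We ask which edge laws solve any algebraic ordinary differential equation (ODE).

We consider one-dimensional edges whose inverse spectral density is entire of finite order, up to a power at the bottom of the spectrum. We prove that the law solves such an ODE in the Fermi energy if and only if the edge has finitely many resonances, and if and only if its wave functions obey a linear system that is rational in the energy. In this class, this is a converse to a theorem of Tracy and Widom. For potentials analytic near the right end, the same criterion holds for ODEs in the position, up to countably many Fermi energies.

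In particular, the crossover law of a linear potential cut by a wall has no Painlevé representation, outside a countable set of wall positions. Up to this set, this answers a question of Lacroix-A-Chez-Toine. We also exclude every algebraic ODE for the soft-edge law at each positive temperature, for the thermal hard-edge and bulk laws at all but countably many fugacities, and for the droplet height distribution of the Kardar–Parisi–Zhang (KPZ) equation at all but countably many times.

## Introduction

Trapped non-interacting fermions are among the few strongly correlated systems whose extreme value distributions are known in closed form. Near a smooth edge their positions follow the Airy process, and near a wall they follow a Bessel process [1–4]. The corresponding laws of the rightmost particle are governed by Painlevé II and Painlevé III [5], as the bulk gap probability is by Painlevé V [6].

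These formulae have a common origin. Tracy and Widom [7] derived differential equations for gap probabilities whenever the kernel is built from two functions that solve a linear system with rational coefficients. The mechanism is isomonodromy [8], and it also governs orthogonal polynomials whose weight has a rational logarithmic derivative [9]. All these results give sufficient conditions.

Several universal laws fall outside their scope. A wall placed at a soft edge produces a family $Q_\ell(s)$ that interpolates between the Tracy–Widom law and the hard-wall law [1, 2]. Both limits are of Painlevé type, and the thesis [1] asks whether $Q_\ell$ is too. At positive temperature, and for the KPZ equation, one knows partial differential or integro-differential equations [10–12], but no ODE. To our knowledge, neither a converse to [7] nor the impossibility of an ODE for any of these laws had been proved.

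We take the words "Painlevé type" in a broad sense. An analytic function $y(z)$ is *differentially algebraic* (DA) if $P(z,y,y',\dots,y^{(M)})=0$ for some non-zero complex polynomial $P$. Painlevé transcendents and their higher-order analogues are DA. So is anything obtained from them by algebraic operations, primitives, exponentials and compositions [13]. A law that is not DA therefore has no such representation.

## Overview of the paper and main results

### Edges and their resonances

We set $\hbar^2/2m=1$. An *edge* is an operator $H=-\partial_x^2+W(x)$ on $(-\infty,r)$, with $r\le+\infty$. The potential is real, locally bounded, limit point at $-\infty$ and bounded below near $r$. If $r<\infty$ we impose the Dirichlet (Friedrichs) condition, and if $r=\infty$ we assume $W\to+\infty$ there.

Primes denote space derivatives and dots denote derivatives in the energy $\lambda$. By [14], there are non-zero solutions $u_\lambda$ of $Hu=\lambda u$ that obey the boundary condition at $r$, with $u_\lambda(x)$ and $u_\lambda'(x)$ real entire in $\lambda$. The map $g\mapsto\int g\,u_\lambda$ is unitary onto a space $L^2(d\rho)$ and diagonalises $H$. At Fermi energy $E$,

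$$Q(s,E)=\mathrm{Prob}[x_{\max}\le s]=\mathrm{Det}(1-K_E)_{L^2(s,r)},\qquad K_E(x,y)=\int_{\lambda\le E}u_\lambda(x)u_\lambda(y)\,d\rho(\lambda).\tag{1}$$

We call $H$ a *Jost edge* if $u_\lambda(x),u'_\lambda(x)$ can be chosen of finite order in $\lambda$, and if $d\rho=w(\lambda)\,d\lambda$ is carried by $(\lambda_0,\infty)$, with

$$w=\frac1{\Delta}\quad(\lambda_0=-\infty)\qquad\text{or}\qquad w=\frac{(\lambda-\lambda_0)^\nu}{\Delta}\quad(\lambda_0\text{ finite},\ \nu>-1,\ \Delta(\lambda_0)\ne0).\tag{2}$$

Here $\Delta$ is real entire of finite order, and plays the role of the squared modulus of the Jost function. We call its zeros the *resonances*. Three examples are:

- The soft edge $W=x$, with $u_\lambda=\mathrm{Ai}(x-\lambda)$ and $w=1$.
- The Bessel edge $W=(\nu^2-\frac14)/x^2$, $r=0$, $\nu\ge\frac12$, with $w=\lambda^\nu/2$.
- The edge $W=2/(1-x)^2$, $r=0$, with $w=\lambda^{3/2}/[\pi(1+\lambda)]$ and one resonance.

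The normalised wave function is $\psi_\lambda=\sqrt w\,u_\lambda$. Green's formula gives

$$(\mu-\lambda)\int_s^r u_\lambda u_\mu=u_\lambda(s)u_\mu'(s)-u_\lambda'(s)u_\mu(s).\tag{3}$$

Hence $Q$ is also the Fredholm determinant on $(\lambda_0,E)$ of $(\psi_\lambda\psi'_\mu-\psi'_\lambda\psi_\mu)(s)/(\mu-\lambda)$. This is the form of kernel studied in [7].

### Zero temperature

**Theorem 1.** *For a Jost edge, the following are equivalent.*

*(a) There are finitely many resonances.*

*(b) For one, or equivalently every, $x<r$, the vector $(\psi_\lambda(x),\psi'_\lambda(x))$ solves a $2\times2$ linear differential system in $\lambda$ with rational coefficients.*

*(c) For one, or equivalently every, $s<r$, the function $E\mapsto Q(s,E)$ is DA on $(\lambda_0,\infty)$.*

*(d) On some interval $(x_1,r)$, $W$ is analytic and $s\mapsto Q(s,E)$ is DA for uncountably many $E>\lambda_0$.*

*If they hold, $W$ is analytic on $(-\infty,r)$ and $Q(\cdot,E)$ is DA for every $E$. The order of any ODE in (c) is at least the number of distinct resonances.*

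For Jost edges, we thus have

$$\boxed{\ \text{Painlevé type}\iff\text{rational linear system}\iff\text{finitely many resonances}\ }$$

The truncated linear potential of [1, 2] is the edge $W=x$, $r=0$. Its law is $Q_\ell(s)=Q(-s,-\ell)$, where $\ell$ is the position of the wall relative to the turning point.

**Corollary 2.**

*(i) For every $s>0$, the function $\ell\mapsto Q_\ell(s)$ is not DA. For every $\ell$ outside a countable set, the function $s\mapsto Q_\ell(s)$ is not DA.*

*(ii) Every Jost edge with $\lambda_0=-\infty$, $r<\infty$ and $W$ bounded near $r$ has infinitely many resonances.*

*(iii) Consider an edge with $W=\kappa x$ on a left half-line, where either $\kappa>0$, or $\kappa=0$ and $W\ge0$. If $r=\infty$, assume $W\ge x^\varepsilon$ for some $\varepsilon>0$ and all large $x$. This is a Jost edge. It satisfies the conditions of Theorem 1 in exactly two cases: the soft edge ($W\equiv\kappa x$, $\kappa>0$, $r=\infty$) and the hard wall ($W\equiv0$, $r<\infty$).*

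What remains true for $Q_\ell$ is a partial differential equation, Eq. (11) below.

### Finite temperature

We define three Fredholm determinants [1, 3]. The fugacity is $\zeta>0$ and the reduced inverse temperature is $b>0$.

| Law | Interval | Kernel |
|---|---|---|
| Hard edge $q_{\nu,\zeta}(s)$, $\nu\ge\frac12$ | $(0,s)$ | $\int_0^\infty\frac{\zeta\,k\,dk}{\zeta+e^{k^2}}\sqrt{xy}\,J_\nu(kx)J_\nu(ky)$ |
| Bulk $D_\zeta(s)$ | $(-s,s)$ | $\frac1\pi\int_0^\infty\frac{\zeta\,dk}{\zeta+e^{k^2}}\cos k(x-y)$ |
| Soft edge $F_b(s)$ | $(s,\infty)$ | $\int_{\mathbb R}\frac{dt}{1+e^{-bt}}\mathrm{Ai}(x+t)\mathrm{Ai}(y+t)$ |

Let $h$ solve the KPZ equation with droplet initial condition, in the units of [1], and set $b=t^{1/3}$. By [11], the distribution function of $t^{-1/3}(h(0,t)+t/12)$ is

$$\mathcal F_b(s)=\frac1{2\pi i}\int_{\mathcal C}e^{z}\,F_b\Big(s-\frac{\ln z}b\Big)\frac{dz}z.\tag{4}$$

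The contour $\mathcal C$ consists of the right half of the unit circle and the half-lines $\pm i+(-\infty,0]$, oriented anticlockwise.

**Theorem 3.**

*(i) For each $\nu\ge\frac12$ and every $\zeta$ outside a countable set, neither $q_{\nu,\zeta}$ nor $D_\zeta$ is DA.*

*(ii) For every $b>0$, $F_b$ is not DA.*

*(iii) For every $b>0$ outside a countable set, the KPZ height distribution $\mathcal F_b$ is not DA.*

We do not know whether the countable exceptional sets are empty.

Section 1 shows that resonances obstruct ODEs, and Section 2 proves the opposite direction. Section 3 treats truncated potentials and Section 4 positive temperature. The elementary Lemmas A1, A2 and B1–B3 are proved in the appendices.

## 1. Analytic continuation in the Fermi energy

In this section, we prove that each of (b), (c), (d) implies (a). Carrying $E$ around a resonance adds a free parameter to the law while preserving any ODE, and an ODE has room for only finitely many parameters. Monodromy has been used in a similar spirit for polylogarithms [15].

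The case of (b) is immediate. A solution of a rational system has finitely many singular points. Since $u_\lambda(x)$ and $u_\lambda'(x)$ never vanish together, $w$ then has finitely many poles.

### 1.1 Monodromy around the resonances

If $\lambda_0$ is finite, cut the plane along a non-real ray from $\lambda_0$ that avoids the resonances. Then $w$ is meromorphic. Let $T(\lambda)$ be the operator on $L^2(s,r)$ with kernel $u_\lambda(x)u_\lambda(y)$. It is entire in trace norm by Lemma B1, and $K_E=\int_{\lambda_0}^EwT\,d\lambda$.

For distinct resonances $\lambda_1,\dots,\lambda_n$, set

$$S_j=2\pi i\,\mathop{\rm Res}_{\lambda_j}\,wT,\qquad y(E,t)=\mathrm{Det}\Big(1-K_E-\sum_{j=1}^nt_jS_j\Big).\tag{5}$$

The $S_j$ have finite rank, so $y$ is a polynomial in $t$, and $y(E,0)=Q$. By Lemma B2, the diagonals $S_j(x,x)$ are linearly independent on any interval $(x_1,r)$. Moreover, $S_j^*$ is a multiple of the residue at $\bar\lambda_j$, because $T(\lambda)^*=T(\bar\lambda)$ and $\Delta$ is real.

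Continuing $E$ along a loop that winds $m_j$ times around $\lambda_j$, and around no other resonance, turns $y(E,t)$ into $y(E,t+m)$. A polynomial that vanishes on $\mathbb Z^n$ is zero, so we obtain the following principle.

**(M)** *A polynomial identity between $E$ and finitely many partial derivatives of $y$ that holds at $t=0$ for all $E$ holds for all $t\in\mathbb C^n$.*

### 1.2 Equations in the Fermi energy

Fix $s$. Suppose that $Q(s,\cdot)$ solves an algebraic ODE of order $M$, and that there are $M+1$ distinct resonances. List them first in (5), followed by any conjugates not yet listed.

By (M), $y(\cdot,t)$ solves the same ODE for all $t$. Lemma A2 then gives $c\neq0$ such that

$$\sum_{j\le M+1}c_j\,\partial_{t_j}y(E,0)=0\quad\text{for all }E.$$

By (M) again, this holds at every $t$. Put $S=\sum c_jS_j\ne0$ and let $E\downarrow\lambda_0$, so that $K_E\to0$. We find

$$\partial_\epsilon\mathrm{Det}(1-\epsilon S-\tau S^*)\big|_{\epsilon=0}=0\quad\text{for all }\tau.$$

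The orders $\tau^0$ and $\tau^1$ give $\mathrm{Tr}\,S=0$ and $\mathrm{Tr}\,SS^*=0$, a contradiction. Hence there are at most $M$ resonances, and (c) implies (a).

### 1.3 Equations in the position

Assume (d) and fix $s_0\in(x_1,r)$. We first make (5) holomorphic in $s$. For $s$ in a small complex disc around $s_0$, let $v(\xi)=u_\lambda(s+(s_0-s)\xi)$, and replace $T(\lambda)$ by

$$(v,u_\lambda)\otimes\big((s_0-s)v,u_\lambda\big)\quad\text{on }L^2(0,1)\oplus L^2(s_0,r),$$

where $\otimes$ is bilinear. Traces of products are unchanged for real $s$, so $y$ is unchanged. On a disc of radius $\delta\le1/2$, Gronwall's inequality gives

$$|u_\lambda(x)|\le Ce^{\delta\sqrt{|\lambda|}}\big(|u_\lambda(s_0)|+|u'_\lambda(s_0)|\big).$$

By Lemma B1, the integral defining $K_E$ converges uniformly on the disc. Thus $y$ is jointly holomorphic, and (M) also applies to identities involving $s$.

By Lemma A1, one non-zero ODE in $s$, of order $M$ say, holds for every $E$. By (M) it holds for every $t$. Letting $E\downarrow\lambda_0$, it holds for $\mathrm{Det}(1-\sum t_jS_j)$. The $t_j$-derivatives of this function at $t=0$ are

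$$-\int_s^rS_j(x,x)\,dx.$$

They are analytic and linearly independent on $(x_1,r)$. Lemma A2 gives $n\le M$, so (d) implies (a).

## 2. Edges with finitely many resonances

We now assume (a) and prove the rest of Theorem 1. The tools of this section are classical: constant jumps [8, 9], commutators and integrable kernels [7, 10], and the Gelfand–Levitan transformation, which Dyson applied to gap probabilities [16].

### 2.1 The rational linear system

By Hadamard's factorisation, $\dot w/w$ is rational. For non-real $\lambda$, let $\chi_\lambda$ be the solution that is square integrable at $-\infty$, normalised by $u\chi'-u'\chi=1$. The diagonal Green's function $G=u_\lambda(x)\chi_\lambda(x)$ is a Herglotz function with representing measure $\psi_\lambda(x)^2d\lambda$. Define

$$\Phi=\begin{pmatrix}\sqrt w\,u&\chi/\sqrt w\\ \sqrt w\,u'&\chi'/\sqrt w\end{pmatrix},\qquad A=\dot\Phi\,\Phi^{-1}=\begin{pmatrix}\alpha&\beta\\ \gamma&-\alpha\end{pmatrix}.$$

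The matrix $A$ does not depend on the branch of $\sqrt w$. Compatibility with the Schrödinger equation reads

$$\beta'=-2\alpha,\qquad\alpha'=\gamma-(W-\lambda)\beta,\qquad\gamma'=2(W-\lambda)\alpha-1,\tag{6}$$

and a direct computation gives

$$\beta=\dot G-G\Big(\frac{\dot w}w+2\frac{\dot u}u\Big)=\psi^2\,\partial_\lambda\Big(\frac G{\psi^2}\Big).$$

Across $(\lambda_0,\infty)$, $G$ has analytic boundary values and jumps by $2\pi i\psi^2$. Hence $\beta$ has no jump.

The zeros of $\lambda\mapsto u_\lambda(x)$ are the Dirichlet eigenvalues on $(x,r)$, so they are real and simple. At such a zero $G$ vanishes: $-1/G$ is the sum of the Herglotz functions $u'/u$ and $-\chi'/\chi$, and the first has a pole there. Therefore $\beta$ is holomorphic away from $\lambda_0$ and the poles of $\dot w/w$.

The Herglotz representation bounds $G$ and $\dot G$ by powers of $1+|\lambda|$ and $1/|\mathrm{Im}\,\lambda|$. The Hadamard product of $u_\lambda(x)$ does the same for $\dot u/u$. The exponents do not depend on $x$, because transfer matrices have order $1/2$ in $\lambda$.

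By Lemma B3, $\beta$ is rational, with a fixed denominator and a numerator of bounded degree. By (6) and continuity in $x$, so are $\alpha$ and $\gamma$. This proves (b) for every $x$. Note that $A$ has no pole on $(\lambda_0,\infty)$.

### 2.2 A closed equation for the potential

Expand at $\lambda=\infty$ as $\beta=\beta_n\lambda^n+\beta_{n-1}\lambda^{n-1}+\cdots$, with $\beta_n\not\equiv0$, and similarly for $\alpha,\gamma$. The case $\beta\equiv0$ is excluded by (6).

The order $\lambda^{n+1}$ in (6) gives $\gamma_{n+1}=-\beta_n$ and $\beta_n'=\frac12\delta_{n,-1}$. Thus $\alpha_n$ is constant, and the order $\lambda^n$ gives

$$W=\frac{\gamma_n+\beta_{n-1}}{\beta_n}.\tag{7}$$

Inserting (7) in (6), the finitely many coefficients of $A$ solve a closed rational system of first-order ODEs. Wherever $\beta_n\ne0$, the potential is therefore analytic and DA. This step used only (6) and the rationality of $A$.

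At a zero of $u_\lambda(x)$ we have $\beta=\dot u/u'<0$, since a Herglotz function has negative residues. These zeros accumulate at $+\infty$, so $\beta_n(x)\le0$ for all $x<r$. As $\beta_n$ is affine and not identically zero, it never vanishes on $(-\infty,r)$. Hence $W$ is analytic and DA there.

### 2.3 Differential equations for the law

**Resolvent identities.** This paragraph applies to every Jost edge with continuous $W$. On $L^2(s,r)$, write $K=K_E$ and

$$R=(1-K)^{-1}K,\qquad\phi_\lambda=(1-K)^{-1}u_\lambda,\qquad h(\lambda,\mu)=\int_s^ru_\mu\phi_\lambda.$$

Set $q=\phi_\lambda(s)$, $p=\phi'_\lambda(s)$, $f=R(s,s)=\partial_s\ln Q$ and $g=R_x(s,s)$. Lemma B1 ensures that the inverse exists and that the integrals below converge.

Since $H_xK=H_yK$, two integrations by parts in $\phi_\lambda=u_\lambda+K\phi_\lambda$ give

$$(H-\lambda)\phi_\lambda=R_y(\cdot,s)\,q-R(\cdot,s)\,p.\tag{8}$$

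Moving the endpoint gives $\partial_s\phi_\lambda=-R(\cdot,s)q$ and $\partial_sR=-R(\cdot,s)R(s,\cdot)$. Together with (8) at $x=s$, this yields

$$q'=p-fq,\qquad p'=(W-\lambda-2g)q+fp,\qquad f'=2g-f^2,$$

where primes now denote $\partial_s$. Eliminating $p$ and $g$,

$$q''=(U-\lambda)q,\qquad U=W-2\,\partial_s^2\ln Q.\tag{9}$$

Let $\mathbf q=(q,p)^T$ and $\mathbf q^\perp=(p,-q)$. We pair (8) with $u_\mu$, and use $\partial_EK=w(E)T(E)$, to obtain

$$h(\lambda,\mu)=\frac{\mathbf q(\mu)^\perp\mathbf q(\lambda)}{\mu-\lambda},\qquad\partial_E\mathbf q=-\frac{N}{\lambda-E}\,\mathbf q,\qquad\partial_E\ln Q=-w(E)h(E,E),\tag{10}$$

where $N=w(E)\,\mathbf q(E)\mathbf q(E)^\perp$. Since $\partial_sh(E,E)=-q(E)^2$, the function $\eta=\sqrt{w(E)}\,q(E)$ satisfies

$$\partial_s\partial_E\ln Q=\eta^2,\qquad\partial_s^2\eta=\big(W-E-2\,\partial_s^2\ln Q\big)\eta.\tag{11}$$

For the soft edge, $Q$ depends only on $s-E$, and (11) is Painlevé II.

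**A rational system for $\mathbf q$.** Let $\mathbf u=(u_\lambda(s),u'_\lambda(s))^T$. From (3) and $R(x,y)=\int_{\lambda_0}^E\phi_\mu(x)u_\mu(y)\,w\,d\mu$, we get

$$\mathbf q=Y\mathbf u,\qquad Y(\lambda)=1+\int_{\lambda_0}^E\frac{\mathbf q(\mu)\mathbf u(\mu)^\perp}{\mu-\lambda}\,w(\mu)\,d\mu.$$

Near a finite point of $[\lambda_0,E]$, let $c(\lambda)=\int_I w\,d\mu/(\mu-\lambda)$, where $I$ is a bounded neighbourhood of that point in $[\lambda_0,E]$. Then

$$\hat Y=Y-c\,\mathbf q\mathbf u^\perp=Y(1-c\,\mathbf u\mathbf u^\perp)$$

is holomorphic there, and $\det\hat Y=\det Y$. So $\det Y$ is entire. Since $Y=1+O(1/|\mathrm{Im}\,\lambda|)$, Lemma B3 gives $\det Y=1$.

The vector $\Psi=\sqrt w\,\mathbf q$ solves $\dot\Psi=\tilde A\Psi$, with the traceless matrix $\tilde A=\dot YY^{-1}+YAY^{-1}$. The nilpotent matrix $N_0=w\,\mathbf u\mathbf u^\perp$ obeys $\dot N_0=[A,N_0]$, so locally

$$\tilde A=\dot{\hat Y}\hat Y^{-1}+\hat Y\big[A+\partial_\lambda(c/w)\,N_0\big]\hat Y^{-1}.$$

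The jump of $c/w$ is constant, and near $E$ it equals $\ln(\lambda-E)$ plus a holomorphic function. Hence $\tilde A$ has no jump, and its singular part at $E$ is $N/(\lambda-E)$. Lemma B3 now gives

$$\tilde A=\frac N{\lambda-E}+A_1(\lambda),$$

where $A_1$ is rational, with denominator and degree bound independent of $(s,E)$.

Along the imaginary axis, $p/q\sim u'/u\sim-\sqrt{-\lambda}$, by the standard asymptotics of Weyl functions. So $p/q$ is not rational, and a rational matrix that annihilates $\Psi$ is zero. The compatibility conditions for $\Psi$ are therefore matrix identities.

**Dependence on $s$.** After passing from $(q,p)$ to $(q,q')$, the matrix $\tilde A$ satisfies (6) with $U$ in place of $W$. By the first step of Section 2.2, $U$ is DA on an interval, hence everywhere by analyticity (Section 1.3). Since $\partial_s^2\ln Q=(W-U)/2$, the function $Q(\cdot,E)$ is DA. This proves (d) for every $E$.

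**Dependence on $E$.** With $C=-N/(\lambda-E)$, we have $\partial_E\tilde A=\dot C+[C,\tilde A]$. This is a closed rational system for $N$ and the coefficients of $A_1$. Since $\Psi(E)^\perp N=0$, Eq. (10) gives

$$\partial_E\ln Q=\Psi^\perp\dot\Psi\big|_{\lambda=E}=\mathrm{Tr}\,[N A_1(E)].$$

This proves (c) for every $s$, and completes the proof of Theorem 1. ∎

## 3. Truncated potentials

In this section, we prove Corollary 2, starting with its general parts.

**A wall at a regular point.** In the setting of (ii), suppose there are finitely many resonances. By (6), $A$ extends continuously to $x=r$. There $\psi=0$ and $\psi'\neq0$ for all real $\lambda$, so $\beta(r,\cdot)=0$. By Section 2.2 this forces $n=-1$ and $\alpha=-1/(4\lambda)+O(\lambda^{-2})$. The second row of the system gives

$$\partial_\lambda\ln\big[w\,u'_\lambda(r)^2\big]=-2\alpha=\frac1{2\lambda}+O(\lambda^{-2}).$$

A single-valued meromorphic function would then have winding number $1/2$ on a large circle. This contradiction proves (ii).

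**Potentials that are linear in the bulk.** Let $W=\kappa x$ for $x\le x_0$. Under the assumptions of (iii), the Dirichlet eigenvalues on $(x_0,r)$ grow at least like a power of their index. Take for $u_\lambda(x_0)$ their canonical product, which has finite order. Then $u'_\lambda(x_0)$ is entire, and equals this product times a Herglotz function. It has finite order by the maximum principle used in Lemma B3.

By scaling, we may take $\kappa\in\{0,1\}$. For $\mathrm{Im}\,\lambda>0$, the solution that is square integrable at $-\infty$ is

$$j=\sqrt\pi\,(\mathrm{Bi}+i\,\mathrm{Ai})(x-\lambda)\quad(\kappa=1),\qquad j=e^{-i\sqrt\lambda x}\quad(\kappa=0).$$

For $x\le x_0$ we have $G=uj/\mathcal J$, with $\mathcal J=uj'-u'j$. Taking imaginary parts on the real axis gives

$$w=\frac1{\pi\,\mathcal J(\lambda)\overline{\mathcal J(\bar\lambda)}}\quad(\kappa=1),\qquad w=\frac{\sqrt\lambda}{\pi\,[u'_\lambda(x_0)^2+\lambda u_\lambda(x_0)^2]}\quad(\kappa=0,\ \lambda>0).$$

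There is no singular spectrum, because $G$ has continuous boundary values on these intervals. For $\kappa=0$, the assumption $W\ge0$ excludes spectral mass on $(-\infty,0]$ and ensures $u_0'(x_0)\ne0$. So $H$ is a Jost edge.

If it has finitely many resonances, Theorem 1 shows that $W$ is analytic, hence $W\equiv\kappa x$. For $\kappa=0$ this is the hard wall. For $\kappa>0$, part (ii) forces $r=\infty$. These two edges have no resonances, which proves (iii).

**The truncated linear potential.** For $W=x$ and $r=0$, we have

$$u_\lambda(x)=\pi\big[\mathrm{Ai}(x-\lambda)\mathrm{Bi}(-\lambda)-\mathrm{Bi}(x-\lambda)\mathrm{Ai}(-\lambda)\big],$$

and

$$\boxed{\ \Delta(\lambda)=\pi^2\big[\mathrm{Ai}^2+\mathrm{Bi}^2\big](-\lambda)=4\pi^2\,\mathrm{Ai}(-e^{2\pi i/3}\lambda)\,\mathrm{Ai}(-e^{-2\pi i/3}\lambda).\ }$$

With $E=-\ell$, Eq. (1) is the kernel of [1, 2]. The resonances are the zeros of the Airy function, rotated onto two rays. There are infinitely many of them, and (i) follows from Theorem 1. ∎

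## 4. Edge laws at finite temperature

### 4.1 Hard edge and bulk

Here the poles of the Fermi factor take over the role of the resonances. With $\mu=\ln\zeta$, we have

$$q_{\nu,\zeta}(s)=\mathrm{Det}\big(1-\mathcal K(s,\mu)\big)_{L^2(0,1)},\qquad\mathcal K(s,\mu)=\int_0^\infty\frac{\mathcal T(s,\lambda)\,d\lambda}{1+e^{\lambda-\mu}},$$

where $\mathcal T(s,\lambda)$ has kernel $\frac12s^2\sqrt{xy}\,J_\nu(s\sqrt\lambda x)J_\nu(s\sqrt\lambda y)$. This operator is $s^{2+2\nu}\lambda^\nu$ times an entire function of $s^2\lambda$ whose trace norm is at most $Ce^{2|s|\sqrt{|\lambda|}}$. It obeys

$$\mathcal T(s/\sqrt L,\lambda)=L^{-1}\mathcal T(s,\lambda/L).\tag{12}$$

Suppose $q_{\nu,\zeta}$ is DA for uncountably many $\zeta$. By Lemma A1, one dilation-invariant ODE, of order $M$ say, holds on $\mathrm{Re}\,s>0$ for every $\mu$. It then holds for every analytic continuation in $\mu$.

The Fermi factor has poles at $\lambda_j=\mu+i\pi(2j+1)$. Start from $\mu=-L<0$, move in the left half-plane, go once anticlockwise around a small circle centred at $-i\pi(2j+1)$, and return. The pole $\lambda_j$ crosses the contour once. This adds $2\pi i\,\mathcal T(s,\lambda_j)$ to $\mathcal K$, with $\arg\lambda_j\in(\pi/2,3\pi/2)$. The loops for other values of $j$ leave this term unchanged, so we may add such terms for any finite set of indices.

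Given $t_0,\dots,t_M\in(0,1)$, choose the indices with $\pi(2j+1)/L\in\bigcup_k[k,k+t_k]$. Replace $s$ by $s/\sqrt L$ and let $L\to\infty$. The original operator $\mathcal K$ tends to zero, and by (12) the added terms form Riemann sums. The ODE is therefore satisfied by the locally uniform limit

$$y(s,t)=\mathrm{Det}\Big(1-\sum_{k=0}^M\int_{-1+ik}^{-1+i(k+t_k)}\mathcal T(s,\lambda)\,d\lambda\Big).$$

By analyticity, it is also satisfied for small complex $t$. However,

$$\partial_s\partial_{t_k}y(s,0)=-\tfrac i2\,s\,J_\nu\big(s\sqrt{-1+ik}\big)^2.$$

These $M+1$ functions are linearly independent, by Lemma B2 for the Bessel edge. This contradicts Lemma A2.

In the bulk, $D_\zeta=D_+D_-$ factorises into even and odd parts, with $D_-=q_{1/2,\zeta}$. If $R$ is the resolvent kernel on $(-s,s)$, then $\partial_s\ln D_\pm=-R(s,s)\mp R(s,-s)$. Translation invariance gives $\partial_sR(s,s)=2R(s,-s)^2$. We recover Gaudin's relation [17],

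$$\big[\partial_s\ln(D_+/D_-)\big]^2=-\partial_s^2\ln D_\zeta.$$

Thus, if $D_\zeta$ is DA, so is $q_{1/2,\zeta}$. This proves Theorem 3(i).

### 4.2 Soft edge

Let $(a_j)$ be the Airy point process and $z=e^{-bs}$. Cyclicity of the Fredholm determinant gives the known representation [18]

$$F_b(s)=\Big\langle\prod_j\frac1{1+ze^{ba_j}}\Big\rangle=\big\langle e^{-zZ}\big\rangle,\qquad Z=\sum_j\xi_je^{ba_j},$$

where the $\xi_j$ are independent unit exponential variables.

The number $c_k=\langle Z^k\rangle/k!$ is the mean of the complete symmetric function of degree $k$ in the $e^{ba_j}$. We have

$$\Big\langle\sum_je^{\theta a_j}\Big\rangle=\frac{e^{\theta^3/12}}{2\sqrt\pi\,\theta^{3/2}}\qquad(\theta>0).$$

Correlation functions are bounded by products of densities, so every $c_k$ is finite. Keeping only the pure powers gives

$$c_k\ge\frac{e^{b^3k^3/12}}{2\sqrt\pi\,(bk)^{3/2}}.\tag{13}$$

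If $F_b$ were DA, so would be $z\mapsto\langle e^{-zZ}\rangle$. This function is smooth on $[0,\infty)$, so its Taylor series $\sum c_k(-z)^k$ would be a formal solution of the same ODE. Maillet's theorem (Appendix A) would give $c_k\le C^{k+1}(k!)^C$, contradicting (13). This proves Theorem 3(ii).

### 4.3 Height distribution of the KPZ equation

Part (ii) does not imply part (iii), since the transform (4) need not preserve differential algebraicity in either direction. We show instead that $\mathcal F_b$ degenerates to the Gamma function in its right tail. The dominance of the first trace in this regime, and the Gamma factor, are familiar from the fractional moments of [19].

We use the standard bound

$$|\mathrm{Ai}(z)|\le C(1+|z|)^{-1/4}e^{-\omega(z)},\qquad\omega(z)=\tfrac23\mathrm{Re}\,z^{3/2}\quad(|\arg z|\le\pi).$$

We have $|\nabla\omega|\le|z|^{1/2}$, and $\omega$ is convex along horizontal lines because $\mathrm{Re}\,z^{-1/2}\ge0$. Write $F_b(s)=\mathrm{Det}(1-K)$ on $L^2(0,\infty)$, with

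$$K=\int_{\mathbb R}n(t)\,v_t\otimes v_t\,dt,\qquad v_t=\mathrm{Ai}(\cdot+s+t),\qquad n(t)=\frac1{1+e^{-bt}}.$$

**A global bound.** Let $s\in\mathbb C$, $\sigma=1+|s|$, $|\arg b|\le\pi/4$ and $|b|\ge b_0>0$. Then $|n(t)|\le C\min(1,e^{t\,\mathrm{Re}\,b})$. For real $y$ and complex $z$,

$$\big|\omega(y+z)-\tfrac23y_+^{3/2}\big|\le|z|\,(|y|+|z|)^{1/2}.$$

It follows that

$$|n(t)|\,\|v_t\|^2\le e^{C\sigma^2-c|t|}\quad(t\in\mathbb R),\qquad\|v_t\|\le e^{C\sigma^2+C|t|^{3/2}}\quad(t\in\mathbb C).$$

Restrict the integral to $|t|\le\sqrt m$, and replace one factor $v_t$ by its Taylor polynomial of degree $m-1$ at $t=0$. The result has rank at most $m$. Cauchy's estimate on $|t|=2\sqrt m$ shows that the error, hence the $(m+1)$-th singular value of $K$, is at most $e^{C\sigma^2-c\sqrt m}$. Therefore

$$|F_b(s)|\le\exp\big(C(1+|s|)^6\big).\tag{14}$$

In particular, (4) is jointly holomorphic for $s\in\mathbb C$ and $|\arg b|<\pi/4$.

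**The right tail.** Let $b\to+\infty$ and $2\sqrt s/b\to\theta$, with $\theta$ in the complex disc $|\theta-\frac12|\le\frac1{10}$. For real $y$, we have $\mathrm{Ai}(s+y/b)^2/\mathrm{Ai}(s)^2\to e^{-\theta y}$. By convexity of $\omega$, the modulus of this ratio is at most

$$C(1+|y|)^{1/2}\exp\big(-2y\,\mathrm{Re}\sqrt s/b\big).$$

Since $0<\mathrm{Re}\,\theta<1$, dominated convergence gives

$$\frac{b^2\,\mathrm{Tr}K}{\mathrm{Ai}(s)^2}\longrightarrow\int_{\mathbb R}\frac{d\tau}{1+e^{-\tau}}\int_0^\infty e^{-\theta(\tau+\xi)}d\xi=\frac\pi{\theta\sin\pi\theta}.$$

It also gives $\|K\|_1\le C|\mathrm{Ai}(s)|^2/b^2\to0$. Hence $1-F_b(s)=(1+o(1))\,\mathrm{Tr}K$.

Now put $s_0=b^2\theta^2/4$ and $s=s_0-b^{-1}\ln z$ in (4). On the part $|z|\le b^{13}$ of $\mathcal C$, we have $\mathrm{Ai}(s)^2=\mathrm{Ai}(s_0)^2z^\theta(1+o(1))$ uniformly. By (14), the rest of $\mathcal C$ contributes $O(e^{-b^{13}/2})$, which is negligible. Hankel's formula gives $\frac1{2\pi i}\int_{\mathcal C}e^zz^{\theta-1}dz=1/\Gamma(1-\theta)$. With the reflection formula, we obtain

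$$\boxed{\ g(\theta,b):=2\pi b^3\theta^2\,e^{b^3\theta^3/6}\Big[1-\mathcal F_b\Big(\frac{b^2\theta^2}4\Big)\Big]\longrightarrow\Gamma(\theta),\ }$$

uniformly on the disc, and hence with all derivatives in its interior.

**End of the proof.** Suppose that $\mathcal F_b$ is DA for uncountably many $b$. By Lemma A1, one ODE holds for all $b>0$. As functions of $(s,b)$, the $s$-derivatives of $\mathcal F_b$ then generate a field of finite transcendence degree over $\mathbb C$.

Substitute $s=b^2\theta^2/4$, and adjoin $\theta$, $b$ and $e^{b^3\theta^3/6}$. The resulting field still has finite transcendence degree, and contains all $\theta$-derivatives of $g$. So $g(\cdot,b)$ solves a non-zero algebraic ODE that does not depend on $b$. Letting $b\to\infty$, the Gamma function solves it too, contradicting Hölder's theorem. This completes the proof of Theorem 3. ∎

## Conclusion

For Jost edges, the rational linear system of Tracy and Widom is necessary as well as sufficient for a law of Painlevé type, and its existence can be read off from the resonances. The Airy and Bessel edges have none. A wall in a linear potential creates infinitely many, so the crossover law keeps the partial differential equation (11) but, outside a countable set of wall positions, satisfies no algebraic ODE. Positive temperature has the same effect, with the restrictions of Theorem 3.

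Three questions are left open.

i. Are the exceptional sets empty? Our arguments do not decide whether $s\mapsto Q_\ell(s)$ is DA at a prescribed value such as $\ell=0$.

ii. Does a criterion exist when $w$ has infinitely many zeros rather than poles, as for the exponential wall?

iii. For a trap with discrete spectrum, when do the laws for $N$ fermions satisfy ODEs of order and degree bounded in $N$?

## Appendix A. Basic properties of differentially algebraic functions

A function $y$ is DA exactly when $\mathbb C(z,y,y',\dots)$ has finite transcendence degree [13]. We use two classical theorems.

- **Hölder [20].** The Gamma function is not DA.
- **Maillet [21].** If a formal series $\sum c_kz^k$ solves a non-zero algebraic ODE, then $|c_k|\le C^{k+1}(k!)^C$ for some $C$.

**Lemma A1.** *Let $y(z,\theta)$ be jointly analytic, with $z$ in a connected open set and $\theta$ in an open real interval. If $y(\cdot,\theta)$ is DA for uncountably many $\theta$, then one non-zero algebraic ODE holds for all $\theta$. Its set of solutions can be taken invariant under dilations of $z$.*

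*Proof.* We use a device of Ritt and Gourin [22]. Let $\mathcal W_m[y]$ be the Wronskian of all monomials of degree at most $m$ in $z,y,\dots,y^{(m)}$. For analytic $y$, it vanishes exactly when these monomials are linearly dependent, and this property is invariant under dilations. The differential polynomial $\mathcal W_m$ is non-zero, since some functions are not DA.

For some $m$, we have $\mathcal W_m[y(\cdot,\theta)]=0$ for uncountably many $\theta$. The identity theorem extends this to all $\theta$. ∎

**Lemma A2.** *Let $y(z,t)$ be holomorphic for $z$ in a disc and $t$ near $0$ in $\mathbb C^{M+1}$. If every $y(\cdot,t)$ solves the same non-zero algebraic ODE of order $M$, then the functions $\partial_{t_j}y(\cdot,0)$ are linearly dependent.*

*Proof.* Otherwise their Wronskian is non-zero at some point. There, the map $(z,t)\mapsto(z,y,\dots,y^{(M)})$ is locally invertible. The polynomial defining the ODE would vanish on an open set. ∎

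## Appendix B. A few properties of the wave functions

**Lemma B1.** *For a Jost edge and $s<r$, the map $\lambda\mapsto u_\lambda$ is entire with values in the functions of $H^1(s,r)$ that vanish at $r$. Moreover, $Q(s,E)>0$ and*

$$\int_{\lambda_0}^Ee^{\sqrt{|\lambda|}}\Big[u_\lambda(s)^2+u'_\lambda(s)^2+\int_s^ru_\lambda^2\Big]w\,d\lambda<\infty.$$

*Proof.* Let $H_s$ be the Dirichlet operator on $(s,r)$, which has compact resolvent. Let $\vartheta$ be a smooth cut-off, equal to $1$ near $s$ and $0$ near $r$. Then

$$u_\lambda=\vartheta u_\lambda-(H_s-\lambda)^{-1}(H-\lambda)(\vartheta u_\lambda)$$

is meromorphic in $H^1$. Its poles are removable because it is entire pointwise.

Let $m=\inf_{[s-3,r)}W$ and $\lambda<m-1$. On $[s-3,r)$, the function $|u_\lambda|$ is positive and convex, and it decays at least at the exponential rate $\sqrt{m-\lambda}$. Parseval's identity for the indicator of $[s-3,s-2]$ gives $\int_{\lambda<m-1}u_\lambda(s-2)^2d\rho\le1$. Each term in the bracket is at most $u_\lambda(s-2)^2e^{-2\sqrt{m-\lambda}}$, which proves the integral bound.

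If $Q=0$, some non-zero $g$ supported in $[s,r)$ lies in the range of the projector $K_E$. Its transform $\int gu_\lambda$ is entire and vanishes for large real $\lambda$. Hence $g=0$, a contradiction. ∎

**Lemma B2.** *Let $\mathcal L$ be a finite linear combination of evaluations of $\lambda$-derivatives at points of $\mathbb C$. If $\mathcal L[u_\lambda(x)^2]=0$ on an interval $(x_1,r)$, then $\mathcal L=0$.*

*Proof.* Put $g=\mathcal L[\lambda u^2]$. Differentiating in $x$ gives $\mathcal L[uu']=0$, then $\mathcal L[u'^2]=g$, and then

$$g'=2\mathcal L[(W-\lambda)uu']=-g'.$$

So $g$ is constant. It vanishes at $r$ by Lemma B1, hence $g=0$. By induction, $\mathcal L[Pu^2]=0$ for every polynomial $P(\lambda)$.

If $\mathcal L\neq0$, we can choose $P$ so that $\mathcal L[P\,\cdot\,]$ is the evaluation at one point $\lambda_*$. Then $u_{\lambda_*}\equiv0$, which is false. ∎

**Lemma B3.** *Let $F$ be holomorphic outside finitely many real points, with $|F(\lambda)|\le C(1+|\lambda|)^k|\mathrm{Im}\,\lambda|^{-m}$ for integers $k,m\ge0$. Then $F$ is rational, its poles have order at most $m$, and $F=O(|\lambda|^k)$ at infinity.*

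In applications, known poles are first cleared by a fixed polynomial.

*Proof.* Take a closed disc with real centre $x$ and radius $\varrho$, free of singularities. On its boundary, $|(\lambda-x)^2-\varrho^2|=2\varrho|\mathrm{Im}\,\lambda|$. The maximum principle for $[(\lambda-x)^2-\varrho^2]^mF$ gives $|F|\le C'(1+|x|+\varrho)^k\varrho^{-m}$ on the disc of half the radius. Choosing $\varrho$ comparable to the distance from $x$ to the singular set, or $\varrho=1$ far from it, gives the claim. ∎
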